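\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\de{\delta}
\def\e{\epsilon}
\def\la{\lambda}
\def\ff{\varphi}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Convergence and accumulation of errors in the Sinkhorn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the steps of the Sinkhorn algorithm must be performed. Errors $\de_m$ in the dual objective contribute at most $C\sum_{m\le n}\de_m/(n-m+1)$ to the squared Hellinger error of the marginals at time $n$. The constant is absolute, and the bound is sharp for every sequence of errors. Consequently, errors $o(1/\log m)$ give convergence in total variation for every positive integrable kernel, with no moment assumptions. Errors that merely tend to zero can cause divergence, even for Gaussian marginals and the quadratic cost. For problems of finite value, one extra scalar parameter per step removes this obstruction.
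\end{abstract}

\section{Introduction}

Let $(X,\mu)$ and $(Y,\nu)$ be probability spaces and let $\Pi$ be the set of their couplings. Our subject is the entropic optimal transport problem
\begin{equation}\label{1.1}
H^*:=\inf_{\pi\in\Pi}H(\pi|R),
\end{equation}
where $H$ is the relative entropy and $R$ is a probability measure on $X\times Y$. Throughout, the marginals of $R$ are equivalent to $\mu$ and $\nu$, and some coupling is absolutely continuous with respect to $R$. We allow $H^*=\infty$. The main example is $dR\propto e^{-c}\,d(\mu\otimes\nu)$ with a finite measurable cost $c$. We call such an $R$ {\it positive}.

A {\it scaling} of $R$ is a probability measure $a(x)b(y)R$ with measurable $0<a,b<\infty$. The Sinkhorn algorithm, also called iterative proportional fitting, looks for a scaling in $\Pi$ by correcting the two marginals in turn. It is a standard tool of machine learning (see, for instance, \cite{Cu} and \cite{DTHD}). On continuous spaces each correction has to be learned, so it is made with an error. We ask how small these errors must be.

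For odd $m$, let $\mu_m:=\mu$, let $[P]_m$ be the $X$-marginal of a measure $P$, and call a measurable function of $x$ an {\it $m$-function}. For even $m$ use $\nu$, $Y$ and $y$ instead.

\medskip
{\bf Sinkhorn Algorithm with errors $\{\de_m\}$ (SA($\{\de_m\}$)).} Let $\de_m\ge0$ and start from $\pi_0:=R$. At step $m\ge1$ take any positive $m$-function $h_m$ for which $\pi_m:=h_m\pi_{m-1}$ is a probability measure and
\begin{equation}\label{1.2}
H(\mu_m\,|\,[\pi_m]_m)\le\de_m .
\end{equation}

Any such sequence $\{\pi_m\}$ is called a {\it realization}. The left side of (\ref{1.2}) is the suboptimality of the step in the dual objective, see (\ref{2.1}). It is also the excess population loss when $h_m$ is trained by maximum likelihood.

The following two results on the exact algorithm, $\de_m=0$, are due to L\'eger \cite{L} and to Nutz and Wiesel \cite{NW}, respectively.

\begin{Theorem}\label{T1.1} The exact algorithm satisfies $H([\pi_{2n}]_1|\mu)\le H^*/n$.
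\end{Theorem}

\begin{Theorem}\label{T1.2} Let $X,Y$ be Polish and let $c\ge0$ be continuous, with $e^{tc}\in L_1(\mu\otimes\nu)$ for some $t>0$. Then the exact algorithm converges in total variation to the minimizer of (\ref{1.1}).
\end{Theorem}

R\"uschendorf \cite{Ru} records the conjecture that the exact algorithm converges in general and proves it under regularity conditions. Rates under exponential moment conditions are given in \cite{GN}, and integrable costs are treated in \cite{IC}.

Less is known in the presence of errors, although their accumulation is a recognized difficulty of learned iterative proportional fitting \cite{SDCD}. The papers \cite{MP} and \cite{DDD} study sampled and perturbed marginals on compact spaces, where the algorithm is a contraction. The analysis in \cite{CD} assumes pointwise control of the errors. To our knowledge, it was open whether $\de_m\to0$ suffices, even for Gaussian marginals and the quadratic cost.

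Write $d^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$ and measure the marginal error by
$$
e(P):=d^2([P]_1,\mu)+d^2([P]_2,\nu).
$$
Denote
$$
\Delta_n:=\sum_{m=1}^n\frac{\de_m}{n-m+1},\qquad
\omega_n:=\frac1n+\inf_{\gamma\in\Pi,\ \gamma\ll R}\int\min\Big(1,\frac1n\log^+\frac{d\gamma}{dR}\Big)d\gamma .
$$
We always have $\omega_n\to0$ and $\omega_n\le(H^*+2)/n$. Our main result is the following pair of theorems.

\begin{Theorem}\label{T1.3} There is an absolute constant $C$ such that every realization of the SA($\{\de_m\}$) satisfies
$$
e(\pi_n)\le C(\omega_n+\Delta_n),\qquad n=1,2,\dots.
$$
\end{Theorem}

\begin{Theorem}\label{T1.4} There are $c_0>0$ and a problem with $R\in\Pi$ such that, for every $\{\de_m\}$ and every $n$, some realization of the SA($\{\de_m\}$) has
$$
e(\pi_n)\ge c_0\min(1,\Delta_n).
$$
If $\Delta_n\not\to0$, then some realization has $e(\pi_n)\not\to0$.
\end{Theorem}

Thus $\Delta_n\to0$ is necessary and sufficient for the marginals to converge in all problems and all realizations. This condition holds for every sequence in $\ell_p$, $p<\infty$. For a nonincreasing sequence it is equivalent to $\de_m\log m\to0$. A constant error $\de$ accumulates as $\de\log n$.

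For positive $R$ we obtain convergence of the iterates themselves.

\begin{Theorem}\label{T1.5} (i) Every positive $R$ has exactly one scaling $\pi^*$ in $\Pi$. If $\Delta_n\to0$, in particular if $\de_m\log m\to0$, then every realization of the SA($\{\de_m\}$) converges to $\pi^*$ in total variation.

(ii) If $\de_m\log m\to\infty$, then for some positive $R$ some realization does not converge to $\pi^*$.
\end{Theorem}

When $H^*<\infty$, this $\pi^*$ is the minimizer of (\ref{1.1}), see \cite{N}. Already for $\de_m=0$, part (i) removes the topological and moment assumptions from Theorem \ref{T1.2}. Next we show that divergence occurs in the most familiar example.

\begin{Theorem}\label{T1.6} Let $\mu=\nu$ be the standard Gaussian measure on $\mathbb R$ and let $c(x,y)=(x-y)^2/2$. There are $\de_m\to0$ and a realization of the SA($\{\de_m\}$) that has no weak limit.
\end{Theorem}

The obstruction disappears if each step may also shrink the old potentials. This device is known in greedy approximation as free relaxation. Temlyakov \cite{T} proved that it tolerates all vanishing errors when the objective is uniformly smooth and has bounded level sets. Our objective need not have these properties. For $\theta(x,y)=f(x)+g(y)$ with $f\in L_1(\mu)$ and $g\in L_1(\nu)$, put
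$$
E(\theta):=\log\int e^\theta dR-\int f\,d\mu-\int g\,d\nu ,\qquad \pi_\theta:=\frac{e^\theta R}{\int e^\theta dR}.
$$

{\bf Sinkhorn Algorithm with Free Relaxation (SAFR($\{\de_m\}$)).} Start from $\theta_0:=0$. At step $m\ge1$ take $\theta_m:=(1-w_m)\theta_{m-1}+\ff_m$ with
$$
E(\theta_m)\le\inf_{w,\ff}E((1-w)\theta_{m-1}+\ff)+\de_m ,
$$
and put $\pi_m:=\pi_{\theta_m}$. Here $w_m,w\in[0,1]$, and $\ff_m,\ff$ are $\mu_m$-integrable $m$-functions.

\begin{Theorem}\label{T1.7} Let $H^*<\infty$ and let $\pi^*$ be the minimizer of (\ref{1.1}). If $\de_m\to0$, then the SAFR($\{\de_m\}$) satisfies $H(\pi^*|\pi_m)\to0$.

More precisely, suppose that $\theta'=f'(x)+g'(y)$ has $H(\pi^*|\pi_{\theta'})\le\e$ and $\operatorname{osc}f'+\operatorname{osc}g'\le A$, where $A\ge1$. If $\de:=\limsup\de_m\le1$, then
$$
\limsup_{m\to\infty}H(\pi^*|\pi_m)\le\e+5A\sqrt\de .
$$
If $\de_m\le c_1m^{-2}$, then $H(\pi^*|\pi_m)\le\e+5(1+H^*+4c_1)A^2/m$.
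\end{Theorem}

The classical analysis \cite{Cs} follows $H(\pi^*|\pi_m)$. This quantity may grow by $\de_m$ at each step, so it handles summable errors or averages over time. We instead compare the later iterates with each earlier one, a technique of Shamir and Zhang \cite{SZ} for the last iterate of stochastic gradient descent. A logarithm is unavoidable there as well \cite{HLPR}. The comparison must have leading constant exactly one and must be linear in the errors. The main step of the paper is to prove such a comparison for the Jensen--Shannon divergence.

We do not decide the borderline case $\de_m\asymp1/\log m$ for a fixed positive $R$. Our model also keeps every iterate a scaling of $R$, so it does not cover implementations that distort the conditional laws.

\section{Relative entropy and scalings}

This section collects the tools for Section 3. For a finite measure $P$ of mass $|P|$ and a probability measure $Q$, set $H(P|Q):=\int\log\frac{dP}{dQ}\,dP-|P|+1$. On probability measures, $d$ is a metric with the same Cauchy sequences as total variation. It does not increase under measurable maps, and $d^2\le H$.

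The variational formula for entropy gives, whenever $E(\theta)<\infty$,
\begin{equation}\label{2.1}
E(\theta)-\inf_\ff E(\theta+\ff)=H(\mu_m|[\pi_\theta]_m),
\end{equation}
where $\ff$ runs over integrable $m$-functions. If $H^*<\infty$, then the minimizer $\pi^*$ exists \cite{Cs}, and
\begin{equation}\label{2.2}
H(\pi^*|\pi_\theta)=H^*+E(\theta),\qquad \inf_{f,g\text{ bounded}}E(\theta)=-H^*.
\end{equation}
The first identity is immediate. The second is the standard duality. It follows from the minimax theorem, because the sublevel sets of $H(\cdot|R)$ are weakly compact in $L_1(R)$.

For $t>0$ and $p\in[0,2]$ define
$$
s(t):=\frac t{1+t},\quad \alpha(t):=\log\frac2{1+t},\quad \beta(t):=t\alpha(1/t),\quad j:=\alpha+\beta,
$$
$$
\chi(p):=p\log p+(2-p)\log(2-p).
$$
The functions $\alpha,\beta,j,\chi$ are convex and vanish at $1$. The first three are $O(1+t)$. Also $0\le j(t)\le(1+t)\log2$, $j'(1)=0$, $tj(1/t)=j(t)$, and $\chi\ge0$.

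\begin{Lemma}\label{L2.1} For $t,r,v,z>0$, $p\in[0,2]$, and $\psi\in\{\beta,j\}$,
\begin{gather}
\psi(zt)\le\psi(t)+t\psi'(t)(z-1)+z-1-\log z,\label{2.3}\\
j(t)-j(r)-j'(r)(t-r)\ge2(1+t)(s(t)-s(r))^2,\label{2.4}\\
t\,(s(t/v)-s(t))^2\le(\sqrt v-1)^2,\label{2.5}\\
2\alpha(t)\le\chi(p)-p\log t.\label{2.6}
\end{gather}
\end{Lemma}
\begin{proof} We have $\beta''(t)\le j''(t)=1/(t(1+t))\le t^{-2}$. Comparing second derivatives in $z$ gives (\ref{2.3}). The left side of (\ref{2.4}) is $1+t$ times the relative entropy of the Bernoulli law with mean $s(t)$ with respect to the one with mean $s(r)$. So (\ref{2.4}) is Pinsker's inequality.

The left side of (\ref{2.5}) equals $t^3(1-v)^2((t+v)(t+1))^{-2}$, and $(t+v)(t+1)$ is at least both $t^2$ and $t(1+\sqrt v)^2$. Finally,
$$
p\log t+2\alpha(t)=p\log(2s(t))+(2-p)\log(2-2s(t)),
$$
which is largest when $2s(t)=p$.
\end{proof}

Stability of scalings in total variation was proved in \cite{NW} for continuous costs, under a bound on the potentials. Weak stability without integrability was proved in \cite{GNB}. We need the following unconditional form.

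\begin{Lemma}\label{L2.2} Let $R$ be positive and let $P_n$ be scalings with $e(P_n)\to0$. Then $P_n$ converges in total variation to a scaling in $\Pi$, and $\Pi$ contains no other scaling.
\end{Lemma}
\begin{proof} Fix $\e\in(0,1)$. Then $\kappa:=\inf\{R(S):(\mu\otimes\nu)(S)\ge\e^2\}$ is positive. Let $P=abR$ be a scaling whose marginals differ from $\mu,\nu$ by at most $\eta\le\e$ on every set. Move a constant from $a$ to $b$ and choose $t>0$ so that
$$
\mu(a\ge1)\ge\e\ge\mu(a>1),\qquad \nu(b\ge t)\ge\e\ge\nu(b>t).
$$
Then $t\kappa\le P(a\ge1,b\ge t)\le1$. Hence
\begin{align*}
\mu(a<\e\kappa)&\le\eta+P(a<\e\kappa,\,b\le t)+P(b>t)\le4\e,\\
\nu(b<\e)&\le\eta+P(b<\e,\,a\le1)+P(a>1)\le4\e.
\end{align*}
Thus each of $|\log a|$ and $|\log b|$ is at most $M:=\log(1/(\e\kappa))$ outside a set of measure $5\e$.

Let $P'=a'b'R$ be a second such scaling. Put $\ff:=\log(a'/a)$ and $\psi:=\log(b/b')$, so that $dP'/dP=e^{\ff-\psi}$. Let $\bar\ff,\bar\psi$ be their truncations at $\pm2M$. The measure $(\bar\ff-\bar\psi)(P'-P)$ is nonnegative. Its mass is at most $16M\eta$, by the assumption on the marginals. The set where either truncation is active has measure at most $22\e$ under both $P$ and $P'$. Since $(p'-p)\log(p'/p)\ge4(\sqrt{p'}-\sqrt p)^2$, we get
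$$
d^2(P,P')\le4M\eta+44\e .
$$
This proves uniqueness and shows that $P_n$ converges to some $\pi^*\in\Pi$.

Along a subsequence, the densities $p_n=a_nb_n$ converge almost everywhere. The bounds on $a_n,b_n$ make the limit positive. By Fubini's theorem, for some $(x_0,y_0)$ all three factors in
$$
p_n(x,y)=p_n(x,y_0)\,p_n(x_0,y)/p_n(x_0,y_0)
$$
have finite positive limits for almost all $x,y$. So $\pi^*$ is a scaling.
\end{proof}

\section{Sinkhorn algorithms with errors}

We start with the upper bound.

\begin{proof}[Proof of Theorem \ref{T1.3}] All iterates are equivalent to $R$. For $m\ge1$ denote
$$
u_m:=\frac{d[\pi_{m-1}]_m}{d\mu_m},\qquad v_m:=\frac{d[\pi_m]_m}{d\mu_m},\qquad Q_m:=\frac{\pi_{m-1}}{u_m}=\frac{\pi_m}{v_m}.
$$
Thus $h_m=v_m/u_m$, and $Q_m$ is the measure that an exact step $m$ would have produced. In particular, $[Q_m]_m=\mu_m$. We measure the error in its other marginal by
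$$
r_m:=\frac{d[Q_m]_{m+1}}{d\mu_{m+1}},\qquad J_m:=\int j(r_m)\,d\mu_{m+1}.
$$
Write $J_m=A_m+B_m$, where $A_m$ and $B_m$ are the integrals of $\alpha(r_m)$ and $\beta(r_m)$. Both are nonnegative by Jensen's inequality.

By (\ref{1.2}),
$$
\int(\sqrt{v_m}-1)^2dQ_m\le\int(v_m-1-\log v_m)\,dQ_m\le\de_m .
$$
Since $v-1=(\sqrt v-1)^2+2(\sqrt v-1)$, it follows that
\begin{equation}\label{3.1}
\Big|\int(v_m-1)Z\,dQ_m\Big|\le2\de_m+\int Z^2dQ_m\qquad\text{whenever }|Z|\le1 .
\end{equation}
Put $V_m:=\int(v_m-1)(1+r_m)^{-1}dQ_m$. We use (\ref{2.4}) with $r=1$, and then (\ref{3.1}) with $Z=s(r_m)-1/2$. This gives
\begin{equation}\label{3.2}
\int(s(r_m)-\tfrac12)^2dQ_m\le\tfrac12J_m,\qquad |V_m|\le2\de_m+\tfrac12J_m .
\end{equation}

The proof rests on three lemmas. The first treats a single step.

\begin{Lemma}\label{L3.1} For $m\ge1$ we have $B_{m+1}\le A_m+\de_m$ and
\begin{equation}\label{3.3}
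\int\big(s(1/u_{m+1})-s(r_{m+1})\big)^2dQ_{m+1}\le J_m-J_{m+1}+3\de_m .
\end{equation}
\end{Lemma}
\begin{proof} By symmetry let $m$ be odd. All expectations are under $Q_m$. Put
$$
t:=\frac{dQ_{m+1}}{dQ_m}=\frac{v_m}{u_{m+1}},\qquad z:=tr_m .
$$
Then $\mathbb E[t|x]=r_{m+1}$. Also $\mathbb E[v_m|y]=u_{m+1}/r_m$, so $z=v_m/\mathbb E[v_m|y]$. Hence $\mathbb E[z|y]=1$ and, by Jensen's inequality, $\mathbb E[-\log z]\le\mathbb E[-\log v_m]\le\de_m$.

Apply (\ref{2.3}) at the point $1/r_m$ and condition on $y$. The linear term vanishes, and we obtain
$$
\mathbb E\beta(t)\le A_m+\de_m,\qquad \mathbb Ej(t)\le J_m+\de_m .
$$
Now condition on $x$. Jensen's inequality gives $B_{m+1}\le\mathbb E\beta(t)$, and (\ref{2.4}) gives
$$
2\int(s(t)-s(r_{m+1}))^2dQ_{m+1}\le\mathbb Ej(t)-J_{m+1}\le J_m-J_{m+1}+\de_m .
$$
Finally, $1/u_{m+1}=t/v_m$, so (\ref{2.5}) yields
$$
\int(s(1/u_{m+1})-s(t))^2dQ_{m+1}\le\mathbb E(\sqrt{v_m}-1)^2\le\de_m .
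$$
The last two bounds imply (\ref{3.3}).
\end{proof}

The second lemma compares a stretch of iterates with a measure that need not be a coupling.

\begin{Lemma}\label{L3.2} Let $P\ll R$ be a finite measure with marginals $p_1\mu$ and $p_2\nu$, where $p_1,p_2\le2$. Put $L(P):=\int\chi(p_1)d\mu+\int\chi(p_2)d\nu$. For $1\le k<n$ and $D_k:=\sum_{m=k}^n\de_m$,
$$
\sum_{m=k+1}^nJ_m\le H(P|\pi_k)+\frac{n-k+1}2L(P)+3J_k+17D_k .
$$
\end{Lemma}
\begin{proof} We bound the sum of $G_m:=\int\alpha(u_m/v_m)\,d\mu_m$ from both sides. By (\ref{2.6}),
$$
2G_m\le\int\chi(p_m)\,d\mu_m+\int\log h_m\,dP,
$$
where $p_m$ is $p_1$ or $p_2$ according to parity. The negative part of $\log h_m$ is $P$-integrable, because $\log h_m\ge\log v_m-u_m$. So we may add these inequalities. The inequality $p\ell\le p\log p-p+e^\ell$ shows that $\int\log(d\pi_n/d\pi_k)\,dP\le H(P|\pi_k)$. Therefore
\begin{equation}\label{3.4}
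2\sum_{m=k+1}^nG_m\le H(P|\pi_k)+\frac{n-k+1}2L(P).
\end{equation}

For the lower bound, the inequality $\log(1+t)\le t$ and the convexity of $\alpha$ give
$$
\alpha(u/v)\ge\alpha(u)+\log v-\frac{v-1}{1+u},\qquad \alpha(u)\ge\alpha(r)-\frac{u-r}{1+r}.
$$
Take $u=u_m$, $v=v_m$, $r=r_{m-1}$ and integrate against $\mu_m$. Since $(u_m-r_{m-1})\mu_m=[(v_{m-1}-1)Q_{m-1}]_m$, we get
$$
G_m\ge A_{m-1}-\de_m-U_m-V_{m-1},\qquad U_m:=\int\frac{v_m-1}{1+u_m}\,dQ_m .
$$
Separately, $U_m$ and $V_m$ may be of order $\sqrt{\de_m}$, but they nearly cancel. Indeed, $\int(v_m-1)dQ_m=0$, so (\ref{3.1}) and (\ref{3.3}) give
$$
U_m+V_m=\int(v_m-1)\big(s(1/u_m)-s(r_m)\big)dQ_m\le2\de_m+3\de_{m-1}+J_{m-1}-J_m .
$$
Sum over $m$, and bound the leftover term $V_n-V_k$ by (\ref{3.2}). The result is
\begin{equation}\label{3.5}
\sum_{m=k+1}^nG_m\ge\sum_{m=k}^{n-1}A_m+\frac12J_n-\frac32J_k-8D_k .
\end{equation}
By the first assertion of Lemma \ref{L3.1},
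$$
\sum_{m=k+1}^nJ_m\le J_n+2\sum_{m=k}^{n-1}A_m+D_k .
$$
Combining this with (\ref{3.4}) and (\ref{3.5}) completes the proof.
\end{proof}

The third lemma is the comparison announced in the Introduction.

\begin{Lemma}\label{L3.3} For $1\le k<n$,
$$
\sum_{m=k+1}^nJ_m\le(n-k+7)J_k+23D_k .
$$
\end{Lemma}
\begin{proof} Take $P:=qQ_k$ with $q:=2/(1+r_k)$. One marginal density of $P$ is $qr_k=2-q$. The other is a conditional expectation of $q$ under $Q_k$. Both are at most $2$. Since $\chi(2-q)=\chi(q)=2j(r_k)/(1+r_k)$, Jensen's inequality gives
$$
L(P)\le\int(1+r_k)\chi(q)\,d\mu_{k+1}=2J_k .
$$
Next,
$$
H(P|\pi_k)=\int(q\log q-q+1)\,dQ_k+\int q(v_k-1-\log v_k)\,dQ_k-2V_k .
$$
The first integrand is at most $(q-1)^2=4(s(r_k)-1/2)^2$. So (\ref{3.2}) gives $H(P|\pi_k)\le3J_k+6\de_k$, and Lemma \ref{L3.2} applies.
\end{proof}

We return to the theorem. It is trivial for $n=1$, so let $n\ge2$. Put $T_k:=\sum_{m=k}^nJ_m$. Since $J_k=T_k-T_{k+1}$, Lemma \ref{L3.3} reads
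$$
\frac{T_{k+1}}{n-k+7}\le\frac{T_k}{n-k+8}+\frac{23D_k}{(n-k+7)(n-k+8)} .
$$
Sum over $k=1,\dots,n-1$. The coefficient of $\de_m$ is at most $23/(n-m+7)$, so
\begin{equation}\label{3.6}
J_n\le8T_1/n+184\Delta_n .
\end{equation}

It remains to bound $T_1$. Take $\gamma\in\Pi$ with $\gamma\ll R$. Put $\ell:=\log(d\gamma/dR)$ and $\tau:=\gamma(\ell>n)$, and let $P$ be the restriction of $\gamma$ to $\{\ell\le n\}$. On $[0,1]$ we have $\chi(p)\le2(1-p)\log2$, so $L(P)\le3\tau$. Also $-\log h_1\le1+u_1+(v_1-1-\log v_1)$, so
$$
H(P|\pi_1)\le\int_{\ell\le n}\ell^+d\gamma+\tau+2+\de_1 .
$$
Apply Lemma \ref{L3.2} with $k=1$, use $J_1\le2\log2$ and $D_1/n\le\Delta_n$, and take the infimum over $\gamma$. We obtain $T_1/n\le C(\omega_n+\Delta_n)$.

Finally, (\ref{2.4}) with $r=1$ gives $(\sqrt t-1)^2\le2j(t)$, and $d^2(\pi_n,Q_n)\le\de_n$. Hence $e(\pi_n)\le4J_n+3\de_n$, and the theorem follows from (\ref{3.6}).
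\end{proof}

\begin{Remark} For a bounded cost, $\de_m\to0$ suffices. In that case the density of $\pi_m$ is comparable to $v_mv_{m-1}$, so $H(\mu\otimes\nu|\pi_m)$ is bounded. Theorem \ref{T1.3}, restarted at time $n-T$, gives $\limsup e(\pi_n)\le C'/T$ for every $T$.
\end{Remark}

We turn to the lower bounds. In the next construction an error made at step $m$ misroutes a set of measure about $\de_m/(n-m+1)$ until time $n$.

\begin{proof}[Proof of Theorem \ref{T1.4}] Fix $0<\tau\le1/8$ and put $\Lambda:=\log(8/\tau)$. Let $X=[0,1]$ and $Y=[0,1]\cup\{*\}$. Under $R^\tau$, let $x$ be uniform, let $y=x$ with probability $\tau$, and let $y=*$ otherwise. Take $\mu,\nu$ to be the marginals of $R^\tau$. For a scaling, let $o(x)$ be the conditional odds of $y=x$ against $y=*$. Odd steps do not change $o$.

All even steps will be exact. At an odd step choose a set $S_m\subset[0,1/2]$ and a number $\xi_m\ge0$. Let $v_m=e^{-\xi_m}$ on $S_m$, and let $v_m$ be constant elsewhere. This constant lies in $[1,2]$, so the error of the step is at most $\xi_m|S_m|$. The next step replaces $o$ by
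$$
o^+=\frac{\tau M}{1-\tau}\cdot\frac{1+o}{v_m},\qquad M:=\int_0^1\frac{v_m}{1+o}\,dx\le1 .
$$
By induction, $o\le1$ on $(1/2,1]$ at all times, and therefore $M\ge1/4$. It follows that
\begin{equation}\label{3.7}
o^+\ge e^{-\Lambda}o\ \text{ everywhere},\qquad o^+\ge e^{\xi_m-\Lambda}\ \text{ on }S_m .
\end{equation}

Suppose that $n_0$ steps of this kind have been made, and let $n>n_0$. For odd $m$ with $n_0<m<n$, take $\xi_m:=\Lambda(n-m+1)$ and disjoint sets $S_m$ with $|S_m|\le\de_m/\xi_m$. We can arrange that their union $S$ has measure
$$
\sigma:=\min\Big(\frac12,\ \frac1\Lambda\sum_{n_0<m<n,\ m\text{ odd}}\frac{\de_m}{n-m+1}\Big).
$$
Let step $n$ be exact. By (\ref{3.7}), $o\ge1$ on $S$ at time $n$. So $a:=\pi_n(x\in S)$ and $b:=\pi_n(y\in S)$ satisfy $a\le2b$, while their target values are $\sigma$ and $\tau\sigma$. Hence
$$
\tfrac12\sqrt\sigma\le(\sqrt\sigma-\sqrt a)+\sqrt2(\sqrt b-\sqrt{\tau\sigma})\le\sqrt{3e(\pi_n)},
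$$
that is,
\begin{equation}\label{3.8}
e(\pi_n)\ge\sigma/12 .
\end{equation}
If $n$ is odd, we may instead take $\xi_n=1$ and $|S_n|=\min(1/2,\de_n)$. This gives $e(\pi_n)\ge(1-e^{-1/2})^2|S_n|$.

Exchanging $X$ and $Y$ gives the same bounds with even steps in place of odd ones. The problem of the theorem is the disjoint union of $R^{1/8}$ and its transpose, each with weight $1/2$. Acting on one component only halves both the step errors and $e(\pi_n)$.

Split $\Delta_n$ into the terms with odd $m<n$, the terms with even $m<n$, and the term $\de_n$. One part is at least $\Delta_n/3$, which proves the first assertion.

If $\Delta_n\not\to0$, then one fixed part is bounded below along infinitely many $n$ of one parity. The terms with $m\le n_0$ contribute $o(1)$ as $n\to\infty$. So we can repeat the corresponding construction on consecutive intervals of time, which proves the second assertion.
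\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.5}] Part (i) follows from Theorem \ref{T1.3} and Lemma \ref{L2.2}. For the existence of $\pi^*$, apply them to the exact algorithm.

For (ii), put $\tau_l:=2^{-l-2}$, $l\ge1$. We first build finite positive problems $R_l$ and realizations for them on consecutive intervals of time. Each realization starts and ends at $R_l$.

Let the $l$th interval begin at an even time $n_0$. Since $\de_m\log m\to\infty$, for large $n$ the construction for $R^{\tau_l}$ has $\sigma=1/2$. By (\ref{3.8}), $e(\pi_n)\ge1/24$. All functions involved are constant on the cells of a finite partition $X_l$ of $[0,1]$. So this is a realization for a finite matrix on $X_l\times(X_l\cup\{*\})$.

Let $R_l$ be the mixture of this matrix with the product of its marginals, the latter having a small positive weight. Keep the same functions $v_m$. The step errors are unchanged, and $e(\pi_n)\ge1/25$ by continuity.

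Continue with exact steps. For a positive matrix the scaling factors converge geometrically, up to normalization \cite{FL}. Here their limits are constant. At a late odd step we can therefore make the total factor in $x$ constant, with an exponentially small error. This error is less than $\de_m$. The next exact step returns to $R_l$.

Now let $X:=\prod_lX_l$, with the product of the marginal measures. Let $Y$ consist of $*$ and disjoint copies of all the $X_l$. Given $x$, let $y$ be the point $i$ of the $l$th copy with probability $R_l(i|x_l)$, and let $y=*$ otherwise. This is possible because $\sum_{i\in X_l}R_l(i|x_l)=\tau_l$. The resulting measure $R$ is positive with respect to its marginals, and $\pi^*=R$.

Map $x$ to $x_l$, and collapse all $y$ outside the $l$th copy to $*$. This sends $R$ to $R_l$. The law of the collapsed $y$ given $x$ depends only on $x_l$. Given that $y$ is outside the $l$th copy, $y$ is independent of $x_l$. Hence the realization for $R_l$ lifts to $R$ with the same marginal densities. Concatenating the lifts gives $e(\pi_n)\ge1/25$ infinitely often.
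\end{proof}

In the Gaussian problem, distant intervals play the role of the points $y\ne*$.

\begin{proof}[Proof of Theorem \ref{T1.6}] All odd steps will be exact. After an odd step the iterate $Q$ has density
$$
q(x,y)=b(y)e^{xy}/Z(x),\qquad Z(x):=\int b(y)e^{xy}d\nu(y),
$$
with respect to $\mu\otimes\nu$. The convex function $Z$ is finite almost everywhere, hence everywhere. So the conditional laws $Q(\cdot|x)$ are defined for all $x$, and $Q(y\ge L|x)$ is nondecreasing in $x$. Let $\rho:=[Q]_2$, and call $Q$ {\it good} if $\rho([-3,3])>7/8$.

Fix $\de\in(0,1/2]$. For $L\ge4$ let $I_L:=[L,L+1]$ and $\nu_L:=\nu(\cdot|I_L)$. A {\it sweep at level $L$} sets the $Y$-marginal to
$$
(\nu+\de\rho+\de\nu_L)/(1+2\de)
$$
and then makes an exact odd step. Its error is at most $\log(1+2\de)\le2\de$. It multiplies $q$ by $h(y)/u(x)$, where
$$
h:=\frac{d(\nu+\de\rho+\de\nu_L)}{d\rho}\ge\de,\qquad u(x):=\int h\,dQ(\cdot|x).
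$$
Since $\int u\,d\mu\le2$, Jensen's inequality gives, for every set $S$ of positive measure,
\begin{equation}\label{3.9}
\frac1{\mu(S)}\int_S\log u\,d\mu\le\log\frac2{\mu(S)} .
\end{equation}

We show that sweeps move mass to $I_L$, and that very distant mass is slow to return.

\begin{Lemma}\label{L3.4} There is a number $T(L)$ such that, from any good $Q$, at most $T(L)$ sweeps at level $L$ lead to an iterate with $\rho(I_L)>\de/8$.
\end{Lemma}
\begin{proof} By Markov's inequality, the set $S:=\{|x|\le3:Q(|y|\le3\,|x)\ge1/2\}$ has $\mu(S)\ge1/2$. For $x\in S$ and all $x'$ we have $Z(x')\ge\frac12e^{-3|x'-x|}Z(x)$. Hence, on $S\times I_L$,
$$
\frac{d\rho}{d\nu}(y)=\int q(x',y)\,d\mu(x')\le Kq(x,y),\qquad K:=2\int e^{(L+4)(|x'|+3)}d\mu(x').
$$
Since $h\ge d\nu/d\rho$, the first sweep has $qh\ge1/K$ on this rectangle.

Let $W_t$ be the $\mu\otimes\nu$-average of the log density over $S\times I_L$ after $t$ sweeps. By (\ref{3.9}), $W_1\ge-\log(4K)$. By Jensen's inequality, $W_t\le\log(2/\nu(I_L))$ for all $t$. As long as $\rho(I_L)\le\de/8$, we have
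$$
\int\log h\,d\nu_L\ge\log\de+H(\nu_L|\rho)\ge\log\frac\de{\rho(I_L)}\ge\log8 ,
$$
and so $W_{t+1}\ge W_t+\log2$ by (\ref{3.9}). This bounds the number of sweeps in terms of $L$ alone.
\end{proof}

\begin{Lemma}\label{L3.5} For any $\e>0$, $T$ and $L'$ there is $L>L'$ with the following property. If $\rho([L,\infty))=p$, then after at most $T$ sweeps, at any levels, the $Y$-marginal gives mass at least $p-4\e$ to $[L',\infty)$.
\end{Lemma}
\begin{proof} We may assume that $p>4\e$. Define $z_1<z_2<z_3$ by $\mu([z_i,\infty))=p-i\e$. Then $z_3-z_2\ge\e$. By monotonicity, $Q(y\ge L|x)\ge\e$ for $x\ge z_1$.

Let $Q'$ be the iterate after the sweeps. By (\ref{3.9}), the product of the factors $u$ is at most $(2/\e)^T$ at some $x'\in[z_1,z_2]$. Since $h\ge\de$,
$$
Q'(y\ge L|x')\ge\eta:=\e(\de\e/2)^T .
$$
The law $Q'(\cdot|x)$ is proportional to $e^{(x-x')y}Q'(\cdot|x')$. So for $x\ge z_3$,
$$
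Q'(y<L'|x)\le\eta^{-1}e^{-\e(L-L')}.
$$
Choose $L$ so that this is at most $\e$. The mass of $[L',\infty)$ is then at least $(p-3\e)(1-\e)\ge p-4\e$.
\end{proof}

Put $N:=\lceil2/\de\rceil$ and $L_N:=4$. For $i=N,\dots,2$, obtain $L_{i-1}$ from Lemma \ref{L3.5} with $\e=\de/64$, $T=T(L_i)$ and $L'=L_i+2$.

Starting after any odd step, apply Lemma \ref{L3.4} at the levels $L_1,\dots,L_N$ in this order. Stop if an iterate is not good. Stage $i$ ends with mass more than $\de/8$ on $I_{L_i}$. The mass on $[L_i+2,\infty)$ is then at least the earlier mass on $[L_{i-1},\infty)$ minus $\de/16$. By induction, $\rho([L_i,\infty))\ge i\de/16$ after stage $i$. For $i=N$ this is at least $1/8$. In every case we reach an iterate that is not good.

Repeat this with $\de=2^{-l}$, $l=1,2,\dots$, inserting two exact steps between repetitions. The errors tend to zero, so the $Y$-marginals at even times converge to $\nu$. Infinitely many $Y$-marginals give mass at most $7/8$ to $[-3,3]$, whereas $\nu((-3,3))>0.99$. Therefore there is no weak limit.
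\end{proof}

We finish with free relaxation. H\"older's inequality takes the place of uniform smoothness and leads to a recursion of the kind studied in Lemmas 3.2 and 3.3 of \cite{T}.

\begin{proof}[Proof of Theorem \ref{T1.7}] Fix $m\ge1$ and put
$$
\eta:=E(\theta_m)-E(\theta_{m+1})+\de_m+\de_{m+1}\ge\de_m .
$$
By (\ref{2.1}) and the definition of steps $m$ and $m+1$, both $H(\mu|[\pi_m]_1)$ and $H(\nu|[\pi_m]_2)$ are at most $\eta$. The definition of step $m+1$ also gives $E((1-w)\theta_m)\ge E(\theta_m)-\eta$ for $0<w<1$.

Add constants so that $\int e^{\theta_m}dR=\int e^{\theta'}dR=1$, and put $\zeta:=w/(1-w)$. Then $\int e^{\theta'-\theta_m}d\pi_m=1$. H\"older's inequality and Hoeffding's lemma give
\begin{align*}
wE(\theta_m)-\eta&\le\log\int e^{-w\theta_m}d\pi_m\le(1-w)\log\int e^{-\zeta\theta'}d\pi_m\\
&\le-w\int\theta'd\pi_m+w\zeta A^2/8 .
\end{align*}
By Pinsker's inequality for the two marginals, $-\int\theta'd\pi_m\le E(\theta')+A\sqrt{\eta/2}$. Divide by $w$, note that $1/w=1+1/\zeta$, and optimize over $\zeta>0$. We get
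$$
a_m:=\max(E(\theta_m)-E(\theta'),0)\le A\sqrt{2\eta}+\eta .
$$
Hence $\la a_m/(2A)\le\eta+\la^2/4$ for every $\la\in[0,1]$. By the definition of $\eta$,
\begin{equation}\label{3.10}
a_{m+1}\le\Big(1-\frac\la{2A}\Big)a_m+\frac{\la^2}4+\de_m+\de_{m+1}.
\end{equation}
Moreover, $H(\pi^*|\pi_m)\le\e+a_m$ by (\ref{2.2}).

For fixed $\la>0$, (\ref{3.10}) gives $\limsup a_m\le A\la/2+4A\de/\la$. Take $\la=\sqrt\de$, or let $\la\to0$ if $\de=0$. This proves the bound on the upper limit. By (\ref{2.2}), a suitable $\theta'$ exists for every $\e>0$, so $\de_m\to0$ implies convergence.

Finally, let $\de_m\le c_1m^{-2}$ and $K:=5(1+H^*+4c_1)A^2$. We always have $a_m\le H^*+4c_1$, so $a_m\le K/m$ for $m\le5A$. For $m\ge4A$, take $\la=4A/m$ in (\ref{3.10}). If $a_m\le K/m$, this gives
$$
a_{m+1}\le\Big(1-\frac2m\Big)\frac Km+\frac K{m^2}\le\frac K{m+1},
$$
and induction completes the proof.
\end{proof}

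\begin{thebibliography}{9999}

\bibitem{CD} Y. Chen, W. Deng, et al., Provably convergent Schr\"odinger bridge with applications to probabilistic time series imputation, ICML, 2023.

\bibitem{Cs} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, Ann. Probab., {\bf 3} (1975), 146--158.

\bibitem{Cu} M. Cuturi, Sinkhorn distances: lightspeed computation of optimal transport, NIPS, 2013.

\bibitem{DTHD} V. De Bortoli, J. Thornton, J. Heng, and A. Doucet, Diffusion Schr\"odinger bridge with applications to score-based generative modeling, NeurIPS, 2021.

\bibitem{DDD} G. Deligiannidis, V. De Bortoli, and A. Doucet, Quantitative uniform stability of the iterative proportional fitting procedure, Ann. Appl. Probab., {\bf 34} (2024).

\bibitem{IC} Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm, arXiv:2612.50181.

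\bibitem{FL} J. Franklin and J. Lorenz, On the scaling of multidimensional matrices, Linear Algebra Appl., {\bf 114/115} (1989), 717--735.

\bibitem{GN} P. Ghosal and M. Nutz, On the convergence rate of Sinkhorn's algorithm, arXiv:2212.06000.

\bibitem{GNB} P. Ghosal, M. Nutz, and E. Bernton, Stability of entropic optimal transport and Schr\"odinger bridges, J. Funct. Anal., {\bf 283} (2022).

\bibitem{HLPR} N.J.A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, COLT, 2019.

\bibitem{L} F. L\'eger, A gradient descent perspective on Sinkhorn, Appl. Math. Optim., {\bf 84} (2021), 1843--1855.

\bibitem{MP} A. Mensch and G. Peyr\'e, Online Sinkhorn: optimal transport distances from sample streams, NeurIPS, 2020.

\bibitem{N} M. Nutz, Introduction to entropic optimal transport, Lecture notes, Columbia University, 2021.

\bibitem{NW} M. Nutz and J. Wiesel, Stability of Schr\"odinger potentials and convergence of Sinkhorn's algorithm, Ann. Probab., {\bf 51} (2023); arXiv:2201.10059.

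\bibitem{Ru} L. R\"uschendorf, Convergence of the iterative proportional fitting procedure, Ann. Statist., {\bf 23} (1995), 1160--1174.

\bibitem{SZ} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, ICML, 2013.

\bibitem{SDCD} Y. Shi, V. De Bortoli, A. Campbell, and A. Doucet, Diffusion Schr\"odinger bridge matching, NeurIPS, 2023.

\bibitem{T} V.N. Temlyakov, Convergence and rate of convergence of some greedy algorithms in convex optimization, arXiv preprint, December 2014.

\end{thebibliography}
\end{document}
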